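# Two Exponential Lower Bounds for Transformations of Logic Programs with Goals as Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Pettorossi and Proietti extended unfold/fold transformation to logic programs in which goals may be passed as arguments. They use the extension to remove repeated computations and to avoid rearranging goals. We show that it can fall exponentially short in both tasks.

First, we give a program of three clauses which repeats one call at every leaf of a tree. Making that call only once reduces the cost of a family of queries from $\Theta(2^{dh})$ to $O(h2^d)$. Yet every program derived by non-recursive definitions and semantically sound steps needs at least $2^{(d-\gamma)h}$ steps to answer these queries, where $\gamma$ depends only on the derived program. The definitions may use goal arguments, and the steps may use any valid lemmas.

Second, we give a program in which exchanging two atoms preserves answers and termination and yields linear cost. Every correct program that increases the depth of computations by at most a constant factor has exponential worst-case cost. The rules of Pettorossi and Proietti are designed never to increase depth.

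Costs are numbers of evaluation steps, and the supply of function symbols is infinite.

## 1 Introduction

The unfold/fold method derives an efficient program from a simple one by a few fixed rules (Burstall and Darlington 1977; Tamaki and Sato 1984). Ingenuity enters at two points: the choice of new definitions, and the choice of the lemmas used to replace one goal by another. When no derivation is found, it is therefore hard to tell whether the rules are too weak or the right idea has been missed.

Pettorossi and Proietti (2004), hereafter PP, widen both choices. In their language a predicate may receive a goal, return one, and decide when to run it. Their goal replacement rule accepts any semantically valid law which does not increase the *depth* of computations, that is, the largest number of calls along a branch. With these tools they turn several quadratic programs into linear ones. Where other derivations would rearrange goals, theirs only move equalities. They leave open the design of strategies for applying the rules.

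In this paper we prove two limits which no strategy can overcome.

(i) *Repeated calls cannot always be removed.* For a program which recomputes a single value at every leaf of a tree, no sound derivation saves more than a constant factor. Nesting such trees gives an exponential gap (Theorem 1). We assume only that new definitions are non-recursive and written with the predicates of the initial program, as in PP, and that the derived clauses are sound. The bound also covers ordinary derivations with goal rearrangements and arbitrary true lemmas.

(ii) *Goal rearrangements cannot always be simulated.* We prove a trade-off between size and depth which holds for every correct program, even one with new recursive predicates (Theorem 2). As a consequence, preserving depth can cost an exponential, although one harmless exchange of atoms gives linear cost.

The two obstacles are independent. The efficient program in (i) preserves depth, and the efficient program in (ii) is obtained by one sound step.

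Earlier bounds on the power of unfolding and folding, such as that of Zhu (1994), concern first order systems without arbitrary lemmas about the recursively defined functions. Our proof of (i) has to allow both for such lemmas and for goal arguments, which can store unboundedly many suspended calls. The main observation is that a suspended goal can be run but cannot be inspected. We charge each call to the clause instance in which it was written, wherever it is eventually run. The calls then form a tree in which each node can vouch for only a bounded number of results.

The paper is organized as follows. Section 2 presents the program used for (i). Section 3 recalls the language, and Section 4 defines the transformations we consider. Sections 5 and 6 give the two lower bounds. Section 7 discusses related work. The longer proofs are in the Appendix.

## 2 A Motivating Example

**Example 1.** Consider the program *Gen*:

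```
1. gen(0,    W, o)      ←
2. gen(s(N), W, f(L,R)) ← gen(N,a(W),L), gen(N,b(W),R)
3. gen(r(N), W, l(W,X)) ← gen(N,e,X)
```

A *schedule* is a ground term built from $s$, $r$ and $0$. We write schedules as words. The symbol $s$ creates a binary node, and $W$ records the path to it. The symbol $r$ creates a leaf which holds its own path and the result for the rest of the schedule. For $d,h\ge1$ we consider the query

$$q_{d,h}=\mathit{gen}((s^dr)^h0,\;e,\;T).$$

The call in clause 3 does not depend on $W$. Thus each tree of height $d$ makes the same call $2^d$ times. The following program *Hoist* makes it at the leftmost leaf and passes the result to the other leaves. It consists of clauses 1 and 3 together with:

```
4.  gen(s(N),  W, f(L,R))    ← lead(N,a(W),L,X), copy(N,b(W),R,X)
5.  lead(0,    W, o,      X) ←
6.  lead(s(N), W, f(L,R), X) ← lead(N,a(W),L,X), copy(N,b(W),R,X)
7.  lead(r(N), W, l(W,X), X) ← gen(N,e,X)
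8.  copy(0,    W, o,      X) ←
9.  copy(s(N), W, f(L,R), X) ← copy(N,a(W),L,X), copy(N,b(W),R,X)
10. copy(r(N), W, l(W,X), X) ←
```

On $q_{d,h}$, *Gen* takes $\Theta(2^{dh})$ steps and *Hoist* takes $O(h2^d)$. The answer is large when printed, but *Hoist* builds it with shared subterms, as Prolog systems do. □

We will show that no sound derivation comes close to *Hoist*. This does not follow from the shape of the recursion alone, as the next example shows.

**Example 2.** The following program also makes the same call at every leaf:

```
u(leaf(X),X) ← p(X)
u(t(L,R),X)  ← u(L,X), u(R,X)
```

The next two clauses are true in its least Herbrand model:

```
u(t(leaf(X),R),X) ← u(R,X)
u(t(t(L,M),R),X)  ← u(t(L,t(M,R)),X)
```

Together with the first clause, they traverse a given tree in linearly many steps and call $p$ once. A lemma has turned the tree into its own stack. □

A lower bound must exclude every device of this kind. The paths stored in the leaves of Example 1 make that possible.

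## 3 The Language and Its Operational Semantics

We use the language of PP. Terms are built from individual variables and function symbols. We assume that there are infinitely many function symbols of each arity, and that all of them may occur in goals. Goals have the syntax

$$g::=G\mid \mathit{true}\mid \mathit{false}\mid t_1=t_2\mid g_1=g_2\mid p(u_1,\dots,u_m)\mid g_1\wedge g_2\mid g_1\vee g_2 .$$

Here $G$ is a goal variable. Each argument position of a predicate takes either terms or goals. Conjunction is associative with unit *true*.

A program has finitely many predicates, each with one clause $p(V_1,\dots,V_m)\leftarrow g$ whose head variables are distinct. Several Prolog clauses abbreviate one clause with a disjunctive body, in which each disjunct begins with the equalities for head unification. A goal or program is *ordinary* if it has no goal variables, goal equalities or goal arguments.

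For an atom $A$, we write $P[A]$ for the body of the clause of $P$ for $A$, renamed apart, with the arguments of $A$ substituted for the head variables. The *evaluation tree* of a goal in $P$ is generated as follows.

1. The goal *true* is a success leaf, and $\mathit{false}\wedge g$ is a failure leaf.
2. The goal $(t_1=t_2)\wedge g$ has the child $g\,\mathit{mgu}(t_1,t_2)$. It is a failure leaf if the terms do not unify.
3. The goal $(G=g_1)\wedge g$ has the child $g\{G/g_1\}$, provided that $G$ does not occur in $g_1$.
4. The goal $A\wedge g$ has the child $P[A]\wedge g$. This is a *call step*.
5. The goal $(g_1\vee g_2)\wedge g$ has the children $g_1\wedge g$ and $g_2\wedge g$.
6. Every other goal is a *stuck* leaf.

A goal *terminates* if its tree is finite and has no stuck leaf. Its *outcome* is then success if there is a success leaf, and failure otherwise. Its *size* is the number of nodes, and its *depth* is the largest number of call steps on a branch. These are the measures of PP, who use size for efficiency and depth for correctness.

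A *refutation* is a branch ending in a success leaf. A goal is *refutable* if it has a refutation, whether or not it terminates.

It is convenient to postpone unification. The *free tree* of a goal is generated in the same way, except that $(t_1=t_2)\wedge g$ always has the single child $g$, and the equality is recorded. A node is *live* if the equalities recorded on the path to it have a common solution.

**Proposition 1.** Fix a program $P$.

(a) The evaluation tree of a goal is isomorphic to the live part of its free tree. The isomorphism respects call steps, success leaves and stuck leaves.

(b) Let $\vartheta$ bind individual variables only. If $g$ terminates, so does $g\vartheta$. If $g\vartheta$ is refutable, so is $g$.

(c) Let $\pi$ replace a function symbol not occurring in $P$ by another symbol of the same arity. If $\pi(g)$ terminates, so does $g$.

## 4 Sound and Depth Preserving Transformations

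Let $P$ be an ordinary program. As in rule R1 of PP, a *definition* is a clause for a new predicate whose body uses only predicates of $P$. It may contain goal variables and goal equalities, and the new predicate may take goals as arguments.

**Definition 1 (Descendant).** Let *Def* be a finite set of definitions and let $B=P\cup\mathit{Def}$. Let $Q$ be a program with the same predicates as $B$.

- $Q$ is *operationally sound* if, for every atom $A$ and goal $g$, whenever $A\wedge g$ terminates in $B$, the goal $Q[A]\wedge g$ terminates in $B$ with the same outcome.
- $Q$ is *declaratively sound* if, for every atom $A$ and goal $g$, whenever $Q[A]\wedge g$ is refutable in $B$, so is $A\wedge g$.

We call $Q$ a *descendant* of $P$ if it has one of these two properties for some *Def*.

All goals in this definition are evaluated in $B$. There is no condition on depth or on the order of transformation steps. The definition covers the following cases.

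(1) Call a step which replaces a clause body by another one *sound* if, in $B$, it preserves termination and outcome for all arguments and all goals conjoined on the right. Any sequence of sound steps from $B$ gives an operationally sound program. The correctness proof of PP rests on the assertion that their unfolding, folding and goal replacement steps have this property, for weak as well as strong laws (their Lemma 2 and Proposition 4).

(2) Suppose that $Q$ and $B$ have the same terminating goals and the same outcomes. Then $Q$ is operationally sound, however it was found. Indeed, the outcome of $A\wedge g$ passes from $B$ to $Q$, then to $Q[A]\wedge g$, and then back to $B$.

(3) If $B$ and $Q$ are ordinary and the clauses of $Q$ are true in the least Herbrand model of $B$, taken over all function symbols, then $Q$ is declaratively sound. This includes derivations in the style of Tamaki and Sato, with goal rearrangements and any lemmas true in that model.

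We take soundness as a hypothesis because the assertion cited in (1) needs a proviso.

**Example 3.** In the program

```
p ← (G = q), G, G
q ← (H = true)
```

the goal $p$ succeeds, since each call of $q$ has its own copy of $H$. If $q$ is unfolded inside the goal equality, the two executions share $H$, and the second one is stuck. The rules of PP permit this step, although it violates their correctness theorem. Our results do not concern such incorrect steps, and our proofs do not use that theorem. □

Our second bound uses a different hypothesis.

**Definition 2 (Depth Preservation).** A program $Q$ is *depth preserving* for $P$ if there is a constant $\lambda$ with the following property. Every ordinary goal over the predicates of $P$ which terminates in $P$ with depth $D$ terminates in $Q$ with the same outcome and depth at most $\lambda D$.

Theorem 1(1) of PP states this guarantee, with $\lambda=1$, for their admissible transformation sequences. In Definition 2 the other predicates of $Q$ are unrestricted.

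## 5 A Lower Bound for Sound Transformations

We first record that *Hoist* is a legitimate target for a derivation.

**Proposition 2.** On ordinary goals over the predicate *gen*, the programs *Gen* and *Hoist* have the same terminating goals and the same answers up to renaming. The depth in *Hoist* is never larger. The size of $q_{d,h}$ is $\Theta(2^{dh})$ in *Gen* and $O(h2^d)$ in *Hoist*.

**Theorem 1 (Repeated Calls).** For every descendant $Q$ of *Gen* there is a constant $\gamma$ such that, for all $d,h\ge1$, every refutation of $q_{d,h}$ in $Q$ has at least $2^{(d-\gamma)h}$ call steps.

The bound concerns a single refutation. It therefore applies to size, to depth, and to the time needed for a first answer under any order of search.

**Corollary 1.** Let $Q$ be a descendant of *Gen* in which all queries $q_{d,h}$ succeed.

(a) For each fixed $h$, the size of $q_{d,h}$ in $Q$ is at least a constant fraction of its size in *Gen*. For $h=2$ it is at least quadratic in the size in *Hoist*.

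(b) There is a $d$ for which the size of $q_{d,h}$ in $Q$ is at least $2^h$ for all $h$, while the length of the query and its size in *Hoist* are $O(h)$.

Part (a) is immediate, and for (b) we take $d\ge\gamma+1$.

The constant $\gamma$ has to depend on $Q$. For any one value of $d$, we may add a true clause which builds a whole tree of height $d$ from a single recursive call.

The proof of Theorem 1 has four steps.

(i) Whether a goal is refutable in $B$ depends on each of its atoms only through finitely many first order conditions (Lemma 1).

(ii) Each condition needs only boundedly many results of *gen* to be intact (Lemma 2).

(iii) Hence the calls of a refutation in $Q$ form a tree in which each node receives boundedly many results from its children (Lemma 3).

(iv) Such a tree must branch often (Lemma 4).

We need some terminology. A goal is *closed* if it has no individual variables. An *item* of a goal is an occurrence of an atom or a term equality, at any level of nesting. The *data* of an item is the tuple of its term arguments. A *condition* is a formula $\exists\bar Z(c_1\wedge\dots\wedge c_j)$ with a list of free variables, where each $c_i$ is a term equality or an atom of $P$. Conditions are evaluated in the least Herbrand model of $P$, and are false of tuples of the wrong length.

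**Lemma 1 (Locality).** For $B=P\cup\mathit{Def}$ there is a finite set $\Phi$ of conditions, using only function symbols of $B$, with the following property. Let $g$ and $g'$ be closed goals which differ only in their data. Suppose that, for each item, every condition of $\Phi$ true of its data in $g$ is true of its data in $g'$. If $g$ is refutable in $B$, then so is $g'$.

From now on $P$ is *Gen*. Its true atoms are the atoms $\mathit{gen}(n,w,\mathit{out}(n,w))$, where $n$ is a schedule, $w$ is any ground term, and

$$\begin{aligned}
\mathit{out}(0,w)&=o,\\
\mathit{out}(sn,w)&=f(\mathit{out}(n,a(w)),\mathit{out}(n,b(w))),\\
\mathit{out}(rn,w)&=l(w,\mathit{out}(n,e)).
\end{aligned}$$

We call these terms *outputs*. The *skeleton* $\mathit{sk}(y)$ of an output $y$ is the set of its subterms which have top symbol $f$ and occur outside the first arguments of $l$. For a set $C$ of outputs, $\mathit{sk}(C)$ is the union of their skeletons.

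We test what a computation depends on by damaging terms. Let $f'$ be a new binary symbol, and let $\pi$ replace $f'$ by $f$. For a ground term $t$ without $f'$ and a set $U$ of terms, the *marked* term $t^U$ is obtained by changing $f$ to $f'$ at every position where $t$ has a subterm $f(t_1,t_2)\notin U$. Thus $U$ lists the subterms which are protected. Tuples are marked componentwise.

**Lemma 2 (Support).** For every condition $\varphi$ without $f'$ there is a number $k$ with the following property. If $\varphi$ is true of $\bar t^{\,U}$, then there are a set $C$ of at most $k$ outputs and a set $E$ of at most $k$ terms such that

- $E\cup\mathit{sk}(C)\subseteq U$, and
- $\varphi$ is true of $\bar t^{\,N}$ for every $N\supseteq E\cup\mathit{sk}(C)$.

In particular, $\varphi$ remains true when $U$ is enlarged.

**Lemma 3 (Covering).** For every descendant $Q$ of *Gen* there is a number $K\ge1$ with the following property. Consider a refutation in $Q$ of $\mathit{gen}(n,e,T)$, where $n$ is a schedule. Its call steps can be arranged as a rooted tree, and each node $\nu$ can be given a set $C(\nu)$ of at most $K$ outputs and a set $E(\nu)$ of at most $K$ terms, so that:

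(a) the root covers $\mathit{out}(n,e)$, and

(b) every output in $C(\nu)$ is covered by a child of $\nu$.

Here $\nu$ *covers* $y$ if $\mathit{sk}(y)\subseteq U(\nu)$, where $U(\nu)=E(\nu)\cup\mathit{sk}(C(\nu))$.

**Lemma 4 (Branching).** For every $K\ge1$ there is a number $c$ with the following property. Consider a finite tree with sets $C(\nu)$ and $E(\nu)$ as in Lemma 3, satisfying (b). Let $d\ge c$ and let $n$ be a schedule. Every node which covers $\mathit{out}(s^drn,e)$ has below it at least $2^{d-c}/K$ nodes which cover $\mathit{out}(n,e)$ and have pairwise disjoint subtrees.

*Proof of Theorem 1.* Take $K$ from Lemma 3 and $c$ from Lemma 4, and put $\gamma=c+\log_2K$. For $d<c$ the claim is trivial. For $d\ge c$, Lemma 4 and induction on $h$ show that a node covering $\mathit{out}((s^dr)^h0,e)$ has at least $(2^{d-c}/K)^h$ nodes in its subtree. By Lemma 3(a) this applies to the root. □

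## 6 A Lower Bound for Depth Preserving Transformations

One may try to escape Theorem 1 by allowing recursive definitions. We now show that depth preservation remains an obstacle, even when the efficient algorithm is already part of the initial program.

The program *Pick* checks that every tree in a list has a *yes* leaf. It generates a path to such a leaf in each tree, and then tests that these paths lead to the leftmost ones.

```
1.  pick(Ts) ← any(Ts,Ps), first(Ts,Ps)
2.  any([],[]) ←
3.  any([T|Ts],[P|Ps]) ← path(T,P), any(Ts,Ps)
4.  path(yes(I),e) ←
5.  path(t(L,R),a(P)) ← path(L,P)
6.  path(t(L,R),b(P)) ← path(R,P)
7.  first([],[]) ←
8.  first([T|Ts],[P|Ps]) ← scan(T,some(P)), first(Ts,Ps)
9.  scan(no(I),none) ←
10. scan(yes(I),some(e)) ←
11. scan(t(L,R),V) ← scan(L,V1), scan(R,V2), join(V1,V2,V)
12. join(some(P),V,some(a(P))) ←
13. join(none,some(P),some(b(P))) ←
14. join(none,none,none) ←
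```

Let *Swap* be obtained by exchanging the two atoms in clause 1.

Fix $k\ge1$ and a power of two $m\ge2$. A *$(k,m)$-input* is a list of $k+1$ complete binary trees with $m$ leaves each. The $i$-th leaf of the list is $\mathit{yes}(c_i)$ or $\mathit{no}(c_i)$, where $c_1,c_2,\dots$ are distinct constants. An input is *negative* if one of its trees has no *yes* leaf.

**Proposition 3.** Every ordinary goal which terminates in *Pick* terminates in *Swap* with the same answers up to renaming, and *Swap* is a descendant of *Pick*. For every $(k,m)$-input $x$, the size of $\mathit{pick}(x)$ in *Swap* is $O(km)$. If $x$ is negative, the depth of $\mathit{pick}(x)$ in *Pick* is $O(k\log m)$.

**Theorem 2 (Size against Depth).** Let $Q$ be any program, possibly with goal arguments, in which $\mathit{pick}(x)$ terminates for every input $x$ and fails exactly when $x$ is negative. Let $c\ge1$ bound the number of occurrences of function symbols in a clause of $Q$. If the depth is at most $D$ on all negative $(k,m)$-inputs, then on one of them the size is at least

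$$\frac{m}{k+1}\left(\frac{km}{3(k+cD)}\right)^{k}.$$

The proof is in the Appendix. It rests on the following lemma, which says that a shallow branch sees few leaves, even though it may unify large terms and run large goal arguments. A node in the free tree of $\mathit{pick}(\mathit{Ts})$ is *live for $x$* if its recorded equalities have a solution with $\mathit{Ts}=x$. A *cube* is a set of $(k,m)$-inputs obtained by prescribing *yes* or *no* at some leaves and leaving the others free.

**Lemma 5 (Cubes).** Let a node in the free tree of $\mathit{pick}(\mathit{Ts})$ in $Q$ be preceded by $j$ call steps. The set of $(k,m)$-inputs for which it is live is empty or is a cube which prescribes at most $cj$ leaves.

**Corollary 2.** For every program $Q$ which is depth preserving for *Pick* there is a constant $\beta$ such that, for all $k$ and $m$, some negative $(k,m)$-input has size at least

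$$m\left(\frac{m}{\beta\log_2m}\right)^k$$

in $Q$. In particular, there is a family of ground queries, of lengths $N\to\infty$, whose size is $2^{\Omega(N)}$ in $Q$ and $O(N)$ in *Swap*.

*Proof.* By Proposition 3, Theorem 2 applies with $D=O(k\log m)$. The first claim follows because $k+1\le2^k$. For the second, fix $m$ with $m\ge2\beta\log_2m$ and let $k$ grow. □

The hard queries fail, so their whole evaluation trees must be explored even when only one answer is requested. Theorem 2 also shows how far the depth must rise. For large $m$, size $O(km)$ requires depth $\Omega(km)$ on negative inputs, whereas *Pick* has depth $O(k\log m)$ on them.

## 7 Final Remarks and Related Work

Two features of the rules of PP each have an exponential price. Because definitions are non-recursive, a call which is the same at every leaf of a tree may have to be repeated. Because depth may not increase, an exchange of two atoms may be impossible to simulate. By Propositions 2 and 3, removing either restriction alone leaves the other gap in place.

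The closest earlier result we know is that of Zhu (1994). He gives a necessary condition for derivability in the Burstall–Darlington system and deduces a bound on the gain in efficiency. Andersen and Gomard (1992) analyse the speed-ups of partial evaluation, and Hamilton (2021) those of a hierarchy of program transformers. These analyses follow the steps of a given transformation system. Theorem 1 uses only the meaning of the derived clauses, and so it covers all valid lemmas as well as goal arguments.

In functional programming, higher order generalization has been used to derive one-pass programs (Pettorossi and Skowron 1987) and tables of dynamic size (Chin and Hagiya 1995). We make no claim about those systems. Lemma 1 depends on the particular goal equality of PP, which binds a variable to a goal but never takes a goal apart.

The depth condition of PP is an improvement condition in the sense of Sands (1996). Bossi, Cocco and Etalle (1996) instead give conditions under which goals may be reordered, and PP describe the two approaches as complementary. Corollary 2 shows that reordering cannot in general be replaced by any method which preserves depth.

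Several ingredients of our proofs are classical. Testing dependence by means of a fresh symbol is a standard device in logic. Lemma 4 is related to the pebbling argument of Paterson and Hewitt (1970), that boundedly many registers cannot evaluate all complete binary trees. The Boolean function computed by *Pick* is the dual of the tribes function of Ben-Or and Linial (1985), and averaging over a biased product distribution is common in Boolean complexity.

We leave two questions open. The efficient program for Theorem 1 relies on shared subterms, and it would be interesting to obtain the same gap without sharing. Theorem 2 relies on branches which are much shorter than the input, and it says nothing about initial programs whose depth is at least linear.

## Appendix

*Proof of Proposition 1.* Apart from the test of unifiability, the rule which applies to a goal does not depend on the terms in it. Solving equalities one after another succeeds exactly when they have a common solution. This gives (a).

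The free trees of $g$, $g\vartheta$ and $\pi(g)$ have the same shape. A node which is live for $g\vartheta$ is live for $g$. A node which is live for $g$ is live for $\pi(g)$, because we may apply $\pi$ to a solution. This gives (b) and (c). □

*Proof of Proposition 2.* By induction on the length of a computation, a call of *gen* or *lead* can succeed only by binding its first argument to a schedule $n$ and its third argument to $\mathit{out}(n,w)$, where $w$ is its second argument. If $n=s^irn'$, then *lead* also binds its last argument to $\mathit{out}(n',e)$. That argument is a fresh variable when *lead* is called, so it does not restrict the call.

Hence the second atoms of clauses 2, 4 and 6 are reached only when $N$ is bound to a schedule $n$. At that point both $\mathit{gen}(n,w,y)$ and $\mathit{copy}(n,w,y,X)$ terminate and have the effect of the equality $y=\mathit{out}(n,w)$. They proceed in the same order, except that *copy* uses an equality where *gen* makes the call of clause 3. Thus the two evaluation trees of a goal correspond outside these finite segments, and within them *Hoist* makes no more calls.

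On $q_{d,h}$ each call contributes a bounded number of nodes. The number of calls in *Gen* satisfies $z_0=1$ and $z_h=2^{d+1}-1+2^dz_{h-1}$, so $2^{dh}\le z_h\le4\cdot2^{dh}$. In *Hoist* it is $h(2^{d+1}-1)+1$. □

*Proof of Lemma 1.* Let $\Phi$ contain:

- the condition $X_1=X_2$;
- the condition $p(X_1,\dots,X_j)$ for each predicate $p$ of $P$;
- for each definition, and each set of items occurring in its body, the conjunction of these items, with the individual variables outside the head quantified existentially.

Take a refutation of $g$ in the free tree. Since $P$ is ordinary, each selected atom of $P$ starts a segment which removes that atom and touches no goal variable. Delete these segments and record their atoms instead.

The remaining sequence of steps does not depend on data, so it can also be followed from $g'$. It can be completed to a refutation exactly when the recorded equalities and atoms have a common solution in the least Herbrand model of $P$. This is the soundness and completeness of SLD-resolution (Apt 1997).

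Each recorded equality or atom is either a copy of an item of the initial goal, or belongs to a body created by a call of a new predicate. Bodies of definitions contain no new predicates. So each such call is itself a copy of an item of the initial goal and has the same ground data. Bodies created by different calls share no individual variables in their own items.

The recorded system therefore splits into independent parts. Each part is solvable exactly when a certain condition of $\Phi$ is true of the data of a certain item. All these conditions hold for $g$, and by hypothesis they hold for $g'$. □

*Proof of Lemma 2.* Let $\sigma$ be a ground valuation which gives the free variables of $\varphi$ the values $\bar t^{\,U}$ and satisfies all its conjuncts. Call a term *old* if it is a subterm of a component of $\bar t^{\,U}$. Every old term $v$ satisfies $v=(\pi v)^U$.

Let $\Omega$ be the set of old terms which are $\sigma$-values of variables or other subterms of $\varphi$. Its cardinality is bounded by a number $k$ depending only on $\varphi$. Put

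$$E=\{\pi v: v\in\Omega\text{ has top symbol }f\},\qquad C=\{\pi v: v\in\Omega\text{ is an output}\}.$$

The corresponding symbols $f$ were left unmarked, so $E\cup\mathit{sk}(C)\subseteq U$.

Let $N\supseteq E\cup\mathit{sk}(C)$. Define a map $\rho$ on ground terms. If $v\in\Omega$, put $\rho(v)=(\pi v)^N$. Otherwise keep the top symbol of $v$ and apply $\rho$ to its arguments. The valuation $\sigma'(X)=\rho(\sigma(X))$ gives the free variables the values $\bar t^{\,N}$. We show that it satisfies all conjuncts.

*Equalities.* It suffices to show that $\sigma'(u)=\rho(\sigma(u))$ for every subterm $u$ of $\varphi$. We use induction on $u$. Let $u$ be a non-variable term. If $\sigma(u)\notin\Omega$, the claim follows from the definition of $\rho$. If $\sigma(u)\in\Omega$, then the values of its arguments are also in $\Omega$. Its top symbol is not marked by $N$, because $E\subseteq N$. The claim follows again.

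*Atoms.* Consider a conjunct whose $\sigma$-value is $\mathit{gen}(n,w,\mathit{out}(n,w))$. We have $\rho(n)=n$, so it remains to show

$$\rho(\mathit{out}(n,w))=\mathit{out}(n,\rho(w)).\tag{1}$$

Call a term $v$ *regular* if it is not old or satisfies $\rho(v)=(\pi v)^N$. The constant $e$ is regular. So is $w$, since it is the value of a subterm of $\varphi$. If $v$ is regular, then $\rho(a(v))=a(\rho(v))$, whether or not $a(v)\in\Omega$, and $a(v)$ is regular. The same holds for $b$.

We prove (1) for all regular $w$ by induction on $n$. If $\mathit{out}(n,w)\notin\Omega$, it follows from the equations defining *out* and the preceding paragraph.

If $\mathit{out}(n,w)\in\Omega$, then $\mathit{out}(n,\pi w)\in C$, and its skeleton lies in $N$. So the left side of (1) is $\mathit{out}(n,(\pi w)^N)$. If $n$ contains $r$, then $w$ is a subterm of an old term, and regularity gives $(\pi w)^N=\rho(w)$. If $n$ does not contain $r$, the output does not depend on $w$. □

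*Proof of Lemma 3.* Let $B$ be as in Definition 1, and take $\Phi$ from Lemma 1.

*The tree.* View the refutation in the free tree. Apply a ground solution of its equalities, extended to all its individual variables. We obtain closed goals $g_0,g_1,\dots,g_L=\mathit{true}$. Every selected term equality has identical sides, and every call step uses a clause instance whose individual variables have ground values. Choose $f'$ outside $B$, $Q$ and these goals.

The items written in the clause body used at a call step $\nu$ have *origin* $\nu$. When an item is copied by a substitution for a goal variable, it keeps its origin and its data. The root of our tree is the first call step. The parent of any other call step is the origin of the atom it selects. A parent always precedes its children in the refutation.

If $Q$ is operationally sound, then every $g_i$ terminates in $B$. This holds for $g_0$, because its first argument is a schedule. It is preserved by call steps, by soundness and Proposition 1(b). All other steps are also steps of $B$.

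*The sets.* Initially $C(\nu)$ is empty, and $E(\nu)$ consists of the values taken at $\nu$ by the non-variable subterms of the clause used there. We traverse the refutation backwards and enlarge these sets. The sets of a node change only when one of its children is processed, so they are final when the node itself is reached.

For a goal $g$, let $g^*$ be obtained by marking the data of each item with the current set $U(\mu)$ of its origin $\mu$. For $i=L,\dots,1$ we maintain the invariant that $g_i^*$ is refutable in $B$.

The invariant is trivial for $i=L$. If the step from $g_i$ to $g_{i+1}$ is not a call, the same step leads from $g_i^*$ to $g_{i+1}^*$, and no set is changed.

Suppose that it is a call step $\nu$. Write $g_i=A\wedge g$, and let $\bar t$ be the data of $A$. Let $A'$ be $A$ with data $\bar t^{\,U(\nu)}$, and with the items inside its goal arguments marked according to their origins.

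The set $U(\nu)$ contains the values of all non-variable subterms of the clause. So marking the items of origin $\nu$ amounts to marking the values of the individual variables of that clause. Hence $g_{i+1}^*$ is an instance of $Q[A']\wedge g^*$. By Proposition 1(b), the latter goal is refutable in $B$. We claim that

$$A'\wedge g^*\text{ is refutable in }B.\tag{2}$$

If $Q$ is declaratively sound, this is immediate. Suppose that $Q$ is operationally sound. The map $\pi$ sends $A'\wedge g^*$ to $g_i$, so $A'\wedge g^*$ terminates in $B$ by Proposition 1(c). If it failed, then $Q[A']\wedge g^*$ would fail too. This proves (2).

If $\nu$ is not the root, let $\mu$ be its parent. For each $\varphi\in\Phi$ which is true of $\bar t^{\,U(\nu)}$ but not of $\bar t^{\,U(\mu)}$, apply Lemma 2 with $U=U(\nu)$. Add the resulting sets to $C(\mu)$ and $E(\mu)$. Every output added is covered by the child $\nu$, as (b) requires.

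Now every condition of $\Phi$ true of $\bar t^{\,U(\nu)}$ is true of $\bar t^{\,U(\mu)}$. Enlarging $U(\mu)$ has not made any condition false for any other item. By Lemma 1 and (2), the invariant holds for $i$.

If $\nu$ is the root, then $A=\mathit{gen}(n,e,t)$ for some ground $t$, and (2) gives $t^{U(\nu)}=\mathit{out}(n,e)$. This term contains no $f'$. So $t=\mathit{out}(n,e)$ and $\mathit{sk}(t)\subseteq U(\nu)$, which is (a).

*The bound.* A node $\mu$ may have many children, since an atom inside a goal argument may be run many times. However, all copies of that atom have the same data. Once a condition is true of this data marked with $U(\mu)$, it stays true. Hence each pair consisting of an atom of the clause used at $\mu$ and a condition of $\Phi$ causes at most one addition. The sets $C(\mu)$ and $E(\mu)$ are therefore bounded by a number $K$ depending only on $B$ and $Q$. □

*Proof of Lemma 4.* Choose $c\ge1$ such that

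$$2^c-1>K(K+1)c^K.\tag{3}$$

Consider the terms $w$ obtained from $e$ by applying fewer than $d$ symbols $a$ or $b$, and let $|w|$ be the number of these symbols. Call

$$v_w=\mathit{out}(s^{d-|w|}rn,\,w)$$

a *cell*. The cells form a complete binary tree with root $v_e=\mathit{out}(s^drn,e)$. The skeleton of a cell consists of the cells in its subtree together with the skeleton of $\mathit{out}(n,e)$, which contains no cell.

*The cells in the skeleton of an output.* An output $\mathit{out}(n',w')$ determines $n'$, and it determines $w'$ if $n'$ contains $r$. In particular the cells are distinct.

Suppose that a cell $v_w$ with $w\ne e$ occurs in an output $y$, below its root and outside the first arguments of $l$. Since $w\ne e$, this occurrence was produced by the equation for $s$, and the subterm just above it is the parent cell. Moving upwards, we reach either $v_e$ or the root of $y$.

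Thus, if $\mathit{sk}(y)$ contains any cell, the cells it contains are exactly the subtree of one cell, which we denote by $\mathit{top}(y)$. Moreover $\mathit{sk}(\mathit{top}(y))\subseteq\mathit{sk}(y)$.

*Forks.* Let $\nu$ cover $v_e$. Call a node *active* if it covers some cell, and a *fork* if it has at least two active children. Every active node covers $\mathit{out}(n,e)$.

A *block* is the subtree of a cell $v_w$ with $|w|=d-c$. There are $2^{d-c}$ disjoint blocks, each with $2^c-1$ cells. A node $\mu$ *holds part of* a block if, for some $y\in C(\mu)$, the cell $\mathit{top}(y)$ lies in the block and is not its root. A node holds parts of at most $K$ blocks.

We claim that for every block $Z$, some fork in the subtree of $\nu$ holds part of $Z$. Suppose otherwise.

Choose a node $\nu_0$ in that subtree which covers the root of $Z$, such that no node strictly below it does. Let $\mu$ be in the subtree of $\nu_0$, and let $y\in C(\mu)$ have a skeleton which meets $Z$. By (b), a child of $\mu$ covers $y$. So $\mathit{top}(y)$ lies in $Z$ strictly below its root.

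As long as $\nu_i$ holds part of $Z$, it has an active child. It is not a fork, so this child is unique, and we call it $\nu_{i+1}$. By (b), $\nu_{i+1}$ covers every $y\in C(\nu_i)$ whose skeleton meets $Z$. The sequence ends at a node which holds no part of $Z$.

Put $m_i=|Z\cap U(\nu_i)|$. Then $m_0=2^c-1$, we have $m_{i+1}\ge m_i-K$, and the last value is at most $K$. So the sequence takes at least $(2^c-1)/K$ distinct values.

On the other hand, $Z\cap U(\nu_i)$ is a disjoint union of at most $K$ proper complete subtrees of $Z$ and at most $K$ further cells. Hence $m_i$ is a sum of $K$ numbers of the form $2^j-1$ with $0\le j<c$, and one number between $0$ and $K$. This allows at most $(K+1)c^K$ values, which contradicts (3). The claim is proved.

*Counting.* It follows that the subtree of $\nu$ has at least $2^{d-c}/K$ forks. Keep only its active nodes and the nodes above them. In the resulting tree every fork still has at least two children, so there are more than $2^{d-c}/K$ leaves. These leaves are active, and their subtrees in the original tree are disjoint. □

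*Proof of Proposition 3.* Let $u$ be any term such that $\mathit{pick}(u)$ terminates in *Pick*. Then $\mathit{any}(u,\mathit{Ps})$ terminates, where *Ps* is fresh. In this evaluation the second argument of every call is an unbound variable. A call of *any* or *path* whose first argument was also a variable would have an infinite branch. So every first argument is a non-variable subterm of $u$.

The goal $\mathit{first}(u,\mathit{Ps})$ calls *scan* only on subterms on which *path* is called. It passes an element of the list only if *scan* finds a *yes* leaf there, in which case *any* passes it too. So it also recurses only on non-variable subterms of $u$, and it terminates.

By Proposition 1(b), the exchanged conjunction terminates. It has the same computed answers as the original one, up to renaming, by the independence of the selection rule (Apt 1997). Since clause 1 is the only clause changed and *pick* is not recursive, the first claim follows. All clauses of *Swap* are true in the least Herbrand model of *Pick*, so *Swap* is a descendant with no definitions.

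On an input, *first* visits each node at most once and has at most one answer. In *Swap*, the predicate *any* then follows given paths. So the size is $O(km)$. In *Pick*, on a negative input, *first* is never reached, and a branch has at most $1+(k+1)(\log_2m+2)$ calls. □

*Proof of Lemma 5.* Suppose that the node is live for an input $x$. Let $\vartheta$ be the idempotent most general unifier of its recorded equalities computed by the usual algorithm, and put $u=\mathit{Ts}\,\vartheta$. The node is live exactly for the inputs which are instances of $u$.

Subterms at different positions of $x$ are different, because the constants $c_i$ are distinct. The same therefore holds for $u$. In particular no variable is repeated in $u$. So the inputs which are instances of $u$ are those which agree with $x$ at the leaves whose symbol *yes* or *no* appears in $u$. They form a cube, and the number of prescribed leaves is at most the number of distinct non-variable subterms of $u$.

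Each such subterm has the form $v\vartheta$, where $v$ is a non-variable subterm of a recorded equality. This follows by induction on the variable eliminations of the unification algorithm.

In the free tree, a call step creates at most $c$ new non-variable terms. The other steps only copy or discard terms. So there are at most $cj$ choices for $v$. □

*Proof of Theorem 2.* Let $y$ choose one leaf in each of the $k+1$ trees. Let $x_y$ be the input with *yes* exactly at these leaves. Let $x_y^j$ be the negative input obtained from $x_y$ by changing the chosen leaf of tree $j$ to *no*.

Fix a refutation for $x_y$ in the free tree of $\mathit{pick}(\mathit{Ts})$. Its root is live for every $x_y^j$, and its last node is live for none of them. Let $\nu_y$ be its last node which is live for some $x_y^j$, and let $j(y)$ be such an index.

The node $\nu_y$ belongs to the evaluation tree of a negative input, so at most $D$ calls precede it. By Lemma 5, its cube prescribes at most $w=cD$ leaves.

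The nodes $\nu_y$ are pairwise distinct. Indeed, the step after $\nu_y$ changes the set of live inputs, so it records an equality, and $\nu_y$ has only one child. Suppose that $\nu_y=\nu_{y'}$, where $y$ and $y'$ differ in tree $j$. Then the cube of that child contains both $x_y$ and $x_{y'}$. So it does not prescribe the leaf chosen by $y$ in tree $j$, and it contains $x_y^j$. This contradicts the choice of $\nu_y$.

There are $m^{k+1}$ choices of $y$. Fix $j$ such that $j(y)=j$ for at least $m^{k+1}/(k+1)$ of them. Choose a random negative input as follows. All leaves of tree $j$ are *no*, and every other leaf is *yes* independently with probability $p=k/(k+w)$.

If $j(y)=j$, the cube of $\nu_y$ contains $x_y^j$. So it prescribes *yes* at no more than $k$ leaves, none of them in tree $j$, and it prescribes *no* at no more than $w$ leaves. The node is therefore live with probability at least

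$$p^k(1-p)^w=p^k(1+k/w)^{-w}\ge(p/3)^k.$$

By Proposition 1(a), the expected size of the evaluation tree is at least

$$\frac{m^{k+1}}{k+1}\left(\frac p3\right)^k=\frac{m}{k+1}\left(\frac{km}{3(k+cD)}\right)^k.$$

Some negative input attains this bound. □

## References

Andersen, L. O. and Gomard, C. K. 1992. Speedup analysis in partial evaluation: Preliminary results. In *Proceedings of PEPM '92*.

Apt, K. R. 1997. *From Logic Programming to Prolog*. Prentice Hall.

Ben-Or, M. and Linial, N. 1985. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proceedings of FOCS '85*.

Bossi, A., Cocco, N., and Etalle, S. 1996. Transformation of left terminating programs: The reordering problem. In *Proceedings of LOPSTR '95*. Springer.

Burstall, R. M. and Darlington, J. 1977. A transformation system for developing recursive programs. *Journal of the ACM* 24(1).

Chin, W.-N. and Hagiya, M. 1995. A transformation method for dynamic-sized tabulation. *Acta Informatica* 32.

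Hamilton, G. W. 2021. The next 700 program transformers. arXiv:2108.11347.

Paterson, M. S. and Hewitt, C. E. 1970. Comparative schematology. In *Record of the Project MAC Conference on Concurrent Systems and Parallel Computation*. ACM.

Pettorossi, A. and Proietti, M. 2004. Transformations of logic programs with goals as arguments. *Theory and Practice of Logic Programming* 4(4). arXiv:cs/0307022.

Pettorossi, A. and Skowron, A. 1987. Higher order generalization in program derivation. In *Proceedings of TAPSOFT '87*. Springer.

Sands, D. 1996. Total correctness by local improvement in the transformation of functional programs. *ACM Transactions on Programming Languages and Systems* 18(2).

Tamaki, H. and Sato, T. 1984. Unfold/fold transformation of logic programs. In *Proceedings of the Second International Conference on Logic Programming*.

Zhu, H. 1994. How powerful are folding/unfolding transformations? *Journal of Functional Programming* 4(1).
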